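\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Short Proofs for Batched Nondegenerate Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Shu and Wang showed that, on a compact metric space of doubling dimension
$d$, a bandit problem with nondegenerate loss can be played in
$\mathcal{O}(\log\log T)$ batches with regret
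$\mathcal{O}(A_+^d\sqrt{T\log T}\log\log T)$, and that both rates are nearly
optimal. We give short, self-contained proofs of slightly stronger statements.
For the upper bound, the algorithm carries a single point from one batch to the
next. The analysis is one tail bound and one geometric series. It gives regret
$\mathcal{O}(A_+^d\sqrt{T\log T})$ on a grid fixed in advance. For the lower
bound, one change of measure shows that any policy with $M$ adaptively chosen
batches has worst-case regret
$\Omega\big(2^{d/2}\,T^{\frac12\cdot\frac{1}{1-2^{-M}}}\big)$. The earlier bound
had an extra factor $M^{-2}$. Without that factor, the lower bound for
unrestricted feedback is the special case $M=T$ and needs no proof of its own.
\end{abstract}

\section{Introduction}

A batched bandit algorithm must commit to many actions before it sees the outcome
of any of them. Liu, Shu and Wang \cite{LSW} studied how few such commitments are
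enough when the loss grows like a fixed power of the distance to its minimizer.
This paper reproves their main theorem, and the lower bounds that accompany it,
by shorter arguments.

\subsection{Nondegenerate Functions}

Let $(\X,\D)$ be a compact doubling metric space. Following \cite{LSW}, we call
$f:\X\to\R$ \emph{nondegenerate} with parameters $L\ge\lambda>0$ and $q\ge1$ if
some $x^*\in\X$ satisfies
\begin{equation}\label{eq:nondeg}
  \lambda\,\D(x,x^*)^q\le f(x)-f(x^*)\le L\,\D(x,x^*)^q
  \qquad\text{for all }x\in\X .
\end{equation}
A smooth, strongly convex function with an interior minimizer is an example with
$q=2$. In general $f$ need not be continuous away from $x^*$. Throughout, we write
\[
  \kappa:=(1+L/\lambda)^{1/q}.
\]

\subsection{The Batched Bandit Setting}

In round $t=1,\dots,T$ a policy plays $x_t\in\X$ and produces the sample
$y_t=f(x_t)+\xi_t$. The $\xi_t$ are i.i.d., centered and $1$-sub-Gaussian. A policy
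with at most $M$ batches has a grid $0=t_0\le t_1\le\dots\le t_M=T$. It chooses
$t_j$ and $x_{t_{j-1}+1},\dots,x_{t_j}$ from the samples $y_1,\dots,y_{t_{j-1}}$
and an independent random seed. The grid is \emph{static} if it is deterministic.
The regret is
\[
  R(T):=\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).
\]
As in \cite{LSW}, the policy knows the space, $T$, $\lambda$, $L$ and $q$, and the
upper bounds are stated for spaces of diameter at most $1$. Rescaling the metric
gives the general case, and changes neither $d$ nor $\kappa$.

\subsection{Our Results}

The upper bound is attained by Algorithm~\ref{alg}, which we call Recentering. It
is a stripped-down form of the Geometric Narrowing (GN) algorithm of \cite{LSW}.

\begin{theorem}\label{thm:upper}
Let $(\X,\D)$ be a compact metric space with doubling dimension $d$ and diameter at
most $1$, let $f$ satisfy \eqref{eq:nondeg}, and let $T\ge2$. With probability at
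least $1-1/T$, Recentering has regret
\[
  R(T)\le K_+A_+^d\sqrt{T\log T},
  \qquad A_+=4\kappa,\quad K_+=3L(12\kappa)^q(2+8\lambda^{-2}).
\]
Its grid is static and has at most $2+(4+2d/q)\log\lceil\log_2T\rceil$ batches.
\end{theorem}

The bound in \cite[Theorem~1]{LSW} has the additional factor
$\log\log(T/\log T)$, which exceeds $0.004$ for every integer $T\ge2$. So
Theorem~\ref{thm:upper} gives the full guarantee of that theorem, and of its
static-grid version \cite[Corollary~3]{LSW}. In both papers the number of batches
grows linearly in $d/q$. Section~\ref{sec:gn} derives the original bound for GN
itself, after correcting one constant in its elimination rule.

\begin{corollary}\label{cor:simple}
Under the same assumptions, with probability at least $1-1/T$ the output of
Recentering satisfies $f(x_{out})-f(x^*)\le K_+A_+^d\sqrt{(\log T)/T}$.
\end{corollary}

All the lower bounds come from the next statement.

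\begin{theorem}\label{thm:lower}
Let $d,M,T$ be positive integers and let $q\ge1$. The cube
$\X_0=[-2^{d/2},2^{d/2}]^d$ with the $\ell_\infty$ metric has doubling dimension
$d$. For every policy on $\X_0$ with at most $M$ batches, there is a nondegenerate
$f$ with exponent $q$, $\lambda=2^{1-q}$ and $L=2^q+1$ such that, under standard
Gaussian noise,
\[
  \E[R(T)]\ge K_-\,2^{d/2}\,T^{\frac12\cdot\frac{1}{1-2^{-M}}},
  \qquad K_-=\frac{1}{256(2^q+1)} .
\]
\end{theorem}

This is \cite[Theorem~3]{LSW} without its factor $M^{-2}$. The two parts of the
following corollary recover \cite[Theorem~2]{LSW} and \cite[Corollary~2]{LSW}.

\begin{corollary}\label{cor:lower}
Over the instances of Theorem~\ref{thm:lower}, every policy, batched or not, has
worst-case expected regret at least $K_-2^{d/2}\sqrt T$. Worst-case expected regret
at most $C2^{d/2}\sqrt T$ requires $\log_2\log T-\mathcal{O}_{C,q}(1)$ batches.
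\end{corollary}

\subsection{Implications of Our Results}

The factor $M^{-2}$ goes back to the adaptive-grid lower bounds of Gao, Han, Ren
and Zhou \cite[Theorem~3]{GHRZ} for finitely many arms. They asked whether it can
be removed. The proof of Theorem~\ref{thm:lower} removes it from their minimax
bound as well (Remark~\ref{rem:arms}). We do not treat their problem-dependent
bound.

\subsection{Challenges and Our Approach}

\textbf{Upper bound.} GN maintains a family of balls. Its analysis must show that
the ball containing $x^*$ survives elimination, bound the diameter of the surviving
region, and count the survivors. Each radius is rounded in two ways, so odd and
even batches are estimated separately and some batches are skipped. A static grid
takes a further construction.

We keep one observation of \cite{LSW}: the empirical winner of a batch lies near
$x^*$. This alone tells us where to sample next, so nothing has to be eliminated
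or counted. The radii come from an integer $h$, the number of halvings still
needed to reach the target accuracy. Each batch multiplies $h$ by a constant below
$1$ and rounds down, at a cost of order $2^{-h/2}\sqrt{T\log T}$. No value of $h$
occurs twice, so the costs are dominated by a geometric series.

\textbf{Lower bound.} The proofs in \cite{LSW} use three families of instances,
five propositions about them, and three changes of measure. We use one of each.
Every instance is $\|x\|_\infty^q$ altered on a single open cube, and is compared
only with $\|x\|_\infty^q$. The new step concerns the choice of a batch that is too
long. Earlier proofs pick one that is too long with probability about $1/M$. We
pick an index $j$ for which this probability is at least $2^{j-M-1}$, and
compensate by stretching the $j$-th reference time by $16^{M-j}$. The two factors
cancel, and the last reference time is still $T$.

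\subsection{Related Works}

For finitely many arms, schedules with $\mathcal{O}(\log\log T)$ stages appear in
\cite{CDS,PRCS,GHRZ}. Feng, Huang and Wang \cite{FHW} brought them to Lipschitz
bandits by letting the logarithm of the radius approach its target geometrically.
GN and our schedule both follow that principle. Feng \cite{Feng} recently gave a
Lipschitz algorithm whose radii are rounded at every step of the recursion, as ours
are. It still eliminates and counts cubes, and its grid is adaptive. Ma, Chen and
Scarlett \cite{MCS} showed for kernelized bandits that a slightly slower schedule
removes the factor $\log\log T$ from the regret. The same effect is at work in
Theorem~\ref{thm:upper}.

In the lower bound, averaging Pinsker's inequality over disjoint perturbations is
the classical method of Auer et al.\ \cite{ACFS}. Reference times and long-batch
events are due to Gao et al.\ \cite{GHRZ}. Ma et al.\ \cite{MCS} simplified that
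argument by comparing every instance with one base function, and we do likewise.
Placing a well in one orthant of $\|x\|_\infty^q$ is the idea of \cite{LSW}; our
instances are their single-well instances without the ``bite''. The adaptive-grid
bounds of \cite{GHRZ,FHW,LSW,MCS,LH} all lose a power of $M$, and we know of no
earlier use of geometric weights to avoid this loss.

\textbf{Paper Organization.} Section~\ref{sec:prelim} states the standard facts
that we use. Section~\ref{sec:upper} proves the upper bounds, and
Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\B(x,r)$ for the closed ball with center $x\in\X$ and radius $r$, and
$\log$ for the natural logarithm.

\begin{definition}
The doubling dimension of $(\X,\D)$ is $d=\log_2N$, where $N$ is the least integer
such that every ball is covered by $N$ balls of half its radius.
\end{definition}

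Halving $\lceil\log_2(r'/r)\rceil$ times gives the following bound.

\begin{proposition}\label{prop:cover}
If $r'\ge r>0$, every ball of radius $r'$ is covered by at most $(2r'/r)^d$ balls of
radius $r$.
\end{proposition}

Beyond this we need only three textbook facts; see \cite[Chapters 5, 14, 15]{LS}.
\begin{itemize}
\item[(F1)] If $\bar\xi,\bar\xi'$ are averages of two disjoint sets of $n$ noise
variables, then $\Pr(\bar\xi-\bar\xi'\ge\delta)\le e^{-n\delta^2/4}$ for
$\delta>0$.
\item[(F2)] (Pinsker.) $|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2}$ for every event $E$.
\item[(F3)] (Chain rule.) Run one policy on losses $f$ and $g$ with standard
Gaussian noise. Let $P$ and $Q$ be the two laws of the seed and the first $n$
samples. Then $\KL(P\|Q)=\frac12\E_P\sum_{t\le n}(f(x_t)-g(x_t))^2$.
\end{itemize}

\section{The Recentering Algorithm}\label{sec:upper}

Each batch samples a net around the current point and moves to the best point of
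the net. The radii decrease to the value $\rho$ at which
\begin{equation}\label{eq:rho}
  T\rho^q=\rho^{-q}\log T=\sqrt{T\log T}.
\end{equation}

\begin{definition}\label{def:radii}
Let $\rho=\big(\frac{\log T}{T}\big)^{1/(2q)}$ and $\eta=1-\frac{q}{4q+2d}$. Put
\[
  h_0=\lceil\log_2(1/\rho)\rceil,\qquad h_m=\lfloor\eta h_{m-1}\rfloor,\qquad
  r_m=2^{h_m}\rho,
\]
and let $J$ be the first index with $h_J=0$.
\end{definition}

Thus $h_0>h_1>\dots>h_J=0$ and $r_0\ge1>r_1>\dots>r_J=\rho$.

\begin{algorithm}[ht]
\caption{Recentering (play stops as soon as $T$ rounds are used)}\label{alg}
\begin{algorithmic}[1]
\STATE Pick any $z_0\in\X$.
\FOR{$m=1,\dots,J$}
\STATE Cover $\B(z_{m-1},\kappa r_{m-1})$ by
$N_m=\lfloor(2\kappa r_{m-1}/r_m)^d\rfloor$ balls of radius $r_m$ that all meet it.
This is possible by Proposition~\ref{prop:cover}; repeat a ball if fewer suffice.
\STATE In one batch, play each of the $N_m$ centers
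$n_m=\lceil8\log T/(\lambda r_m^q)^2\rceil$ times. Let $z_m$ be a center with the
smallest average loss.
\ENDFOR
\STATE Play $z_J$ in all remaining rounds. The output $x_{out}$ is the last $z_m$
that was defined.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Recentering Algorithm}

\begin{lemma}\label{lem:winner}
Fix a list of $N$ points, one of which is within distance $r$ of $x^*$. Play each
entry $n\ge8\log T/(\lambda r^q)^2$ times. With probability at least $1-N/T^2$,
every entry with the smallest average loss is within distance $\kappa r$ of $x^*$.
\end{lemma}

\begin{proof}
Let $w$ be an entry with $\D(w,x^*)\le r$, and let $x$ be an entry with
$\D(x,x^*)>\kappa r$. By \eqref{eq:nondeg},
\[
  f(x)-f(w)\ge\lambda\kappa^qr^q-Lr^q=\lambda r^q .
\]
By (F1), the average at $x$ is at most the average at $w$ with probability at most
$e^{-n(\lambda r^q)^2/4}\le T^{-2}$. Sum over $x$.
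\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Batches.} The lengths $N_mn_m$ are deterministic, so the grid is static. We
have $1\le h_{J-1}\le\eta^{J-1}h_0$ and $h_0\le\lceil\log_2T\rceil$. Since
$\log(1/\eta)\ge1-\eta=(4+2d/q)^{-1}$, the number of batches is at most
$J+1\le2+(4+2d/q)\log\lceil\log_2T\rceil$.

\emph{Invariant.} The inequality
\begin{equation}\label{eq:inv}
  \D(z_m,x^*)\le\kappa r_m
\end{equation}
holds for $m=0$. If it holds for $m-1$, some center of batch $m$ is within $r_m$ of
$x^*$. By Lemma~\ref{lem:winner}, applied conditionally on the earlier batches,
\eqref{eq:inv} first fails at $m$ with probability at most $N_m/T^2$. The completed
batches have $\sum_mN_m\le T$. So with probability at least $1-1/T$,
\eqref{eq:inv} holds for every $z_m$ that is defined. Assume this event.

\emph{Regret.} A point played in batch $m\le J$ is within $r_m+\kappa r_{m-1}$ of
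$z_{m-1}$, hence within $3\kappa r_{m-1}$ of $x^*$. Also
$n_m\le(2+8\lambda^{-2})r_m^{-2q}\log T$, because $r_m\le1\le2\log T$. Put
$C=L(3\kappa)^q(2+8\lambda^{-2})$. Whether or not it is completed, batch $m$ costs
at most
\begin{equation}\label{eq:cost}
  N_mn_m\,L(3\kappa r_{m-1})^q
  \le C(2\kappa)^d\,\frac{r_{m-1}^{q+d}}{r_m^{2q+d}}\,\log T .
\end{equation}
From $h_m\ge\eta h_{m-1}-1$ and $(2q+d)\eta=q+d+q/2$ we get
\[
  \frac{r_{m-1}^{q+d}}{r_m^{2q+d}}
  =2^{(q+d)h_{m-1}-(2q+d)h_m}\rho^{-q}
  \le2^{2q+d}\,2^{-h_{m-1}/2}\rho^{-q}.
\]
The numbers $h_0,\dots,h_{J-1}$ are distinct positive integers, and
$\sum_{h\ge1}2^{-h/2}<5/2$. Playing $z_J$ costs at most $L(\kappa\rho)^q$ per round.
By \eqref{eq:rho},
\[
  R(T)\le\Big(\tfrac52\,4^qC(4\kappa)^d+L\kappa^q\Big)\sqrt{T\log T}
  \le K_+A_+^d\sqrt{T\log T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $x_{out}=z_k$. The proof above charges each of the $T$ rounds at least
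$L(\kappa r_k)^q$, and the charges total at most $K_+A_+^d\sqrt{T\log T}$. By
\eqref{eq:inv}, $f(z_k)-f(x^*)\le L(\kappa r_k)^q$.
\end{proof}

\subsection{The Same Argument for GN}\label{sec:gn}

Nothing else in the paper depends on this subsection. It is included because
\cite[Theorem~1]{LSW} is stated for a particular algorithm.

GN keeps a region $S$, initially $\X$. A batch of radius $r$ covers $S$ by
$r$-balls and samples each ball $\lceil16\log T/(\lambda r^q)^2\rceil$ times. If
$B^{\min}$ has the smallest average, the new region is the union of the balls $B$
with
\begin{equation}\label{eq:keep}
  \sup_{x\in B,\;x'\in B^{\min}}\D(x,x')\le(3+\kappa)r .
\end{equation}
Put $\hat\eta=\frac{q+d}{2q+d}$, $\hat r_k=\rho^{1-\hat\eta^k}$,
$\ell=\log\log(T/\log T)$ and $\hat M=\lceil\ell/\log(1/\hat\eta)\rceil$. For
$k=1,\dots,\hat M$, GN uses $\hat r_k$ rounded up, and then rounded down, to a power
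of two. A radius larger than the last one used is skipped. The remaining rounds are
played in $S$.

We have fixed two choices that the pseudocode in \cite{LSW} leaves open: balls are
sampled at their centers, and the centers form a maximal subset of $S$ with
pairwise distances greater than $r$. We have also made one correction.

\begin{remark}
The threshold printed in \cite{LSW} is $(2+\kappa)r$, which can discard $x^*$. Take
$q=2$, $L=2\lambda$, and an interval tiled by $r$-balls. For two neighboring balls
the supremum in \eqref{eq:keep} is $4r>(2+\sqrt3)r$, so only the winning ball is
kept. Yet a center at distance $1.1r$ from $x^*$ can have smaller loss than the
center at distance $0.9r$.
\end{remark}

\begin{corollary}\label{cor:gn}
Under the assumptions of Theorem~\ref{thm:upper}, GN uses at most $2\hat M+1$
batches. With probability at least $1-1/T$ its regret is at most
$KA^d\sqrt{T\log T}\,\log\log(T/\log T)$, where $K$ and $A$ depend only on
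$\lambda,L,q$.
\end{corollary}

\begin{proof}
Let $r'$ and $z'$ be the previous radius and winning center; at the start, $r'=1$
and $z'$ is arbitrary. The invariant is now
$x^*\in S\subseteq\B(z',(3+\kappa)r')$. The inclusion follows from \eqref{eq:keep}.
If $x^*\in S$, then Lemma~\ref{lem:winner} applies. When its conclusion holds, a
ball containing $x^*$ has supremum at most $2r+\kappa r+r$ in \eqref{eq:keep}, and is
kept. Whether a batch will be completed is known when it starts, and the completed
batches have at most $T$ centers in all. So the invariant fails with probability at
most $1/T$.

A ball of radius $r/2$ holds at most one center. Hence a batch has at most
$(4(3+\kappa)r'/r)^d$ centers, all within $2(3+\kappa)r'$ of $x^*$. This gives
\eqref{eq:cost} with other constants and with $r',r$ in place of $r_{m-1},r_m$. If
$r$ is a rounding of $\hat r_k$, then $r\ge\hat r_k/2$ and $r'\le\hat r_{k-1}$, so
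$(r')^{q+d}r^{-2q-d}\le2^{2q+d}\rho^{-q}$. The last radius is at most
$\hat r_{\hat M}$, and $\hat r_{\hat M}^q\le\sqrt e\,\rho^q$. By \eqref{eq:rho}, every
batch, including the final one, costs at most $K'(A')^d\sqrt{T\log T}$, where $K'$
and $A'$ depend only on $\lambda,L,q$. Finally
$2\hat M+1\le3+2(2+d)\ell=\mathcal{O}(2^d\ell)$, since $\ell>0.004$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

In this section $\|\cdot\|$ is the $\ell_\infty$ norm, $N=2^d$ and $L=2^q+1$. A ball
of $\X_0$ is a box, and bisecting its sides covers it by $N$ balls of half the
radius. Comparing volumes shows that $\X_0$ itself needs $N$ such balls. So $\X_0$
has doubling dimension $d$.

\subsection{The instances}

Let $f_0(x)=\|x\|^q$ and $0<r\le\sqrt N$. For each of the $N$ points
$v\in\{-r,r\}^d\subseteq\X_0$, put
\[
  U_v=\{x\in\X_0:\|x-v\|<r\},\qquad
  f_v(x)=\begin{cases}\|x-v\|^q-r^q,&x\in U_v,\\ \|x\|^q,&x\notin U_v.\end{cases}
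\]
The sets $U_v$ lie in different open orthants, so they are disjoint.

\begin{proposition}\label{prop:inst}
The function $f_v$ satisfies \eqref{eq:nondeg} with $x^*=v$, $\lambda=2^{1-q}$ and
$L=2^q+1$. On $U_v$ we have $|f_0-f_v|\le Lr^q$. Outside $U_v$ we have $f_v=f_0$ and
$f_v-f_v(v)\ge r^q$.
\end{proposition}

\begin{proof}
If $x\in U_v$, then $f_v(x)-f_v(v)=\|x-v\|^q$ and
$-r^q\le f_v(x)\le0\le f_0(x)\le(2r)^q$. If $x\notin U_v$, then
$f_v(x)-f_v(v)=\|x\|^q+r^q\ge r^q$. By convexity,
$\|x\|^q+r^q\ge2^{1-q}(\|x\|+r)^q\ge2^{1-q}\|x-v\|^q$. Since $r\le\|x-v\|$ and
$\|x\|\le2\|x-v\|$, we also have $\|x\|^q+r^q\le L\|x-v\|^q$.
\end{proof}

\subsection{The information-theoretic argument}

Fix a policy, and let $\Pr_0$ and $\Pr_v$ be the laws of its run on $f_0$ and $f_v$.
The next lemma says that a batch which starts early and ends late is expensive.

\begin{lemma}\label{lem:long}
Let $1\le j\le M$, $s,u\ge1$ and $p>0$. Suppose that the event
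$A=\{t_{j-1}\le s,\ t_j\ge u\}$ has $\Pr_0(A)\ge p$. Then for some $r$ and $v$,
\[
  \E_v[R(T)]\ge\frac{\sqrt N}{16L}\cdot\frac{p^2u}{\sqrt s}.
\]
\end{lemma}

\begin{proof}
Define $r$ by $r^q=\frac{p}{2L}\sqrt{N/s}$, so that $r\le\sqrt N$. Let $E_v$ be the
event that $A$ occurs and at most half of $x_1,\dots,x_{t_j}$ lie in $U_v$. The $U_v$
are disjoint, so on $A$ at most one $E_v$ fails. As $N\ge2$,
\[
  \frac1N\sum_v\Pr_0(E_v)\ge\frac{N-1}{N}\,p\ge\frac p2 .
\]

Let $\F$ be generated by the seed and the first $\min(\lfloor s\rfloor,T)$ samples.
These data determine whether $t_{j-1}\le s$. When it is, they also determine $t_j$
and $x_1,\dots,x_{t_j}$. Hence $E_v\in\F$. Let $\KL_v$ be the divergence
$\KL(\Pr_0\|\Pr_v)$ of the two laws restricted to $\F$. Each play lies in at most one
$U_v$, so (F3) and Proposition~\ref{prop:inst} give
$\sum_v\KL_v\le s(Lr^q)^2/2$. By (F2) and concavity of the square root,
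\[
  \frac1N\sum_v\Pr_v(E_v)\ge\frac p2-\sqrt{\frac1{2N}\sum_v\KL_v}
  \ge\frac p2-\frac{Lr^q}{2}\sqrt{\frac sN}=\frac p4 .
\]
Choose $v$ with $\Pr_v(E_v)\ge p/4$. On $E_v$ at least $u/2$ plays fall outside
$U_v$, and each costs at least $r^q$. Therefore $\E_v[R(T)]\ge pur^q/8$, which is the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $a=T^{\frac12\cdot\frac{1}{1-2^{-M}}}$, and for $0\le j\le M$ let
\[
  T_j=16^{M-j}a^{2-2^{1-j}},\qquad p_j=2^{j-M-1}.
\]
All $T_j$ are at least $1$. Since $t_0=0<T_0$ and $t_M=T=T_M$, there is a first
index $j\ge1$ with $t_j\ge T_j$. Thus one of the events
$A_j=\{t_{j-1}\le T_{j-1},\ t_j\ge T_j\}$, $1\le j\le M$, always occurs. Because
$p_1+\dots+p_M<1$, some $j$ has $\Pr_0(A_j)\ge p_j$. For this $j$,
\[
  \frac{p_j^2\,T_j}{\sqrt{T_{j-1}}}
  =4^{j-M-1}\cdot\frac{16^{M-j}\,a^{2-2^{1-j}}}{4^{M-j+1}\,a^{1-2^{1-j}}}
  =\frac a{16}.
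\]
Lemma~\ref{lem:long} now gives an instance with expected regret at least
$\sqrt N\,a/(256L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Every policy has at most $T$ batches, and $a\ge\sqrt T$. This proves the first
claim. For the second, Theorem~\ref{thm:lower} forces
$T^{1/(2^{M+1}-2)}=a/\sqrt T\le C/K_-$, that is,
$\log T\le(2^{M+1}-2)\log(C/K_-)$.
\end{proof}

\begin{remark}
The diameter of $\X_0$ has to grow with $d$. For $M=1$ the bound has order
$2^{d/2}T$, while regret never exceeds $L\,\mathrm{diam}(\X_0)^q\,T$. The instances
of \cite{LSW} are defined on all of $\R^d$.
\end{remark}

\begin{remark}\label{rem:arms}
For a bandit with $N\ge2$ arms, take $f_0=0$, $U_v=\{v\}$ and
$f_v=-r^q\mathbf{1}_{\{v\}}$. The proofs of Lemma~\ref{lem:long} and
Theorem~\ref{thm:lower} then apply with $1$ in place of $L$. So every policy with
$M$ adaptive batches has expected regret at least
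$\frac1{256}\sqrt N\,T^{1/(2-2^{1-M})}$ on some Gaussian instance. The gaps of that
instance are at most $\sqrt N$, as \cite{GHRZ} requires.
\end{remark}

\section{Conclusion}

The upper bound for batched nondegenerate bandits follows from recentering at the
empirical winner. The lower bounds follow from one comparison with
$\|x\|_\infty^q$. Each simplification also removes a factor from the original
result: $\log\log T$ from the upper bound and $M^{-2}$ from the lower bound. We have
not determined the best base of the exponential in $d$, nor how the optimal number
of batches depends on $d$.

\end{document}
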